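# An Order Barrier for the Galerkin Alternating Projection Method in the Joint Diffusive and Small-Step Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Galerkin Alternating Projection (GAP) scheme is a low-rank integrator designed to reach any order in the diffusive limit, without a step size restriction or well-prepared data. We show that these three properties cannot hold together uniformly in the time step $\Delta t$ and the Knudsen number $\varepsilon$. We consider the periodic 1x1v radiative transfer equation at fixed spatial resolution, with a fixed initial value of rank $r$. For $\Delta t=\tau\varepsilon^2$ and $\varepsilon\to0$, outside explicit degenerate cases, the initial layer multiplies the mass by an explicit infinite product $\Gamma$, and this error persists. Among consistent A-stable substep solvers, $\Gamma\equiv1$ holds only for backward Euler in both substeps. With exact substeps, $\Gamma$ is arbitrarily large for suitable beams. For positive L-stable solvers, and data whose flux points down the density gradient on average, we determine the error at positive times up to $O(\varepsilon)$, uniformly in $\Delta t/\varepsilon^2$. For such data, backward Euler has error $O(\Delta t+\varepsilon)$. Exact substeps have error of order $\min\{\Delta t/\varepsilon^2,e^{-\Delta t/\varepsilon^2}\}$, up to $O(\varepsilon)$, unless the initial angular space contains the constants.

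**Key words.** dynamical low-rank approximation, asymptotic-preserving methods, order barrier, initial layer, radiative transfer equation

**MSC codes.** 65M12, 65M15, 65L04, 65F55, 82C40

## 1. Introduction

Radiative transfer and other kinetic models are posed in phase space, which makes their direct discretization expensive. Dynamical Low-Rank Approximation (DLRA) [12] lowers this cost by evolving a separated representation of the solution, usually with the projector-splitting integrator (PSI) [15] or the Basis-Update Galerkin (BUG) integrator [5]. Ceruti, Crouseilles and Einkemmer [4] proposed a simpler alternative, the Galerkin Alternating Projection (GAP) scheme. It predicts an angular space and then solves a Galerkin problem in that space.

For small Knudsen number $\varepsilon$, an integrator should be *asymptotic preserving* (AP), that is, it should reproduce the limiting diffusion equation. In [6] this question is analyzed for the PSI. There, implicit Euler substeps require a small time step, while a combination with Crank–Nicolson allows larger steps but requires well-prepared data. Low-rank AP schemes with a separate macroscopic update are given in [7, 8] and, more recently, in [13, 14], where the limit is taken at fixed $\Delta t$. For GAP, [4] gives a first-order error bound whose constant depends on the stiffness, and it treats the limit $\varepsilon\to0$ at fixed $\Delta t$. It concludes that exact or L-stable substeps yield any order in that limit, with no CFL condition and no preparation of the data [4, Remark 5.1].

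In this paper, we determine how far this conclusion extends when $\varepsilon$ and $\Delta t$ tend to zero together. Let $R_L$ and $R_K$ be the stability functions used in the two substeps, and put $\tau=\Delta t/\varepsilon^2$ and $q_L=R_L(-\tau)$. Let $G$ be the squared tangent of the angle between the constant function and the initial angular space. The answer is governed by

$$
\Gamma(\tau,G)=\prod_{n=1}^\infty\frac{1+q_L^{2n-1}G}{1+q_L^{2n}G}\;R_K\!\left(-\frac{\tau\,q_L^{2n}G}{1+q_L^{2n}G}\right). \tag{1.1}
$$

We prove three results.

* At fixed $\tau$, the numerical mass at positive times converges to $\Gamma$ times the true mass. This requires only that the mass, $\Gamma$, $R_L(-\tau)$ and $R_K(-\tau)$ are nonzero (Theorem 3.3).
* Suppose that both substeps use the same L-stable solver, positive on the negative axis, and that the initial flux points down the density gradient on average. Then, for small $\varepsilon$ and $\Delta t$ and at positive times, GAP equals $\Gamma$ times the time-discrete heat flow up to $O(\varepsilon)$. This holds uniformly in $\tau\in(0,\infty)$ (Theorem 4.4).
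* Among consistent A-stable solvers, GAP converges in the joint limit for all such data if and only if both substeps use backward Euler (Theorem 5.1). Solving the substeps exactly can multiply the solution by $(1+o(1))\sqrt{G/(e\log G)}$ as $G\to\infty$, and this is sharp (Theorem 5.2).

All results concern one space dimension, constant scattering and a fixed initial value of rank exactly $r$. The constants may depend on the spatial resolution and on the initial value, including its smallest singular value.

The closest earlier work is [6], which already shows that the substep solver and the preparation of the data interact. The question of uniform accuracy, and the role of initial layers in it, are classical for full-rank schemes [3, 10]. It is also well known that DLRA need not conserve mass [9, 17]. The defect (1.1) is of a different kind, since it is created by the time stepping and disappears as $\tau\to0$. The recent counterexample [19] and the high-order integrators [11, 20] concern robustness with respect to small singular values. We are not aware of an earlier error estimate for GAP that is uniform in $\Delta t/\varepsilon^2$.

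Section 2 recalls the scheme and derives (1.1). Section 3 shows that the mass error persists, and Section 4 proves the uniform estimate. Section 5 contains the order barrier, and Section 6 gives examples.

Throughout, $\varepsilon,\Delta t\le1$. The constants in $C$, $c$ and $O(\cdot)$ may depend on the initial value, the spatial discretization, the solvers and the time interval. They do not depend on $\varepsilon$, $\Delta t$ or the step number, and they depend on $\tau$ only where $\tau$ is declared fixed.

## 2. The Galerkin alternating projection scheme

### 2.1. The radiative transfer equation

Let $H_x$ be a finite-dimensional real Hilbert space of periodic functions or grid functions that contains the constant $1$, with $\|1\|=1$. Let $D$ be skew-adjoint on $H_x$ with $D1=0$. This covers the centered differences used in [4]. It also covers $D=\partial_x$ on trigonometric polynomials of bounded degree, in which case no spatial error is committed.

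Let $H_\mu=L^2([-1,1],\omega)$, where $\omega$ is $d\mu/2$ or a normalized Gauss–Legendre rule with at least two nodes. Thus $\langle1\rangle_\mu=1$, $\langle\mu\rangle_\mu=0$ and $\langle\mu^2\rangle_\mu=1/3$. On $H_x\otimes H_\mu$ we set

$$
\Pi f=\langle f\rangle_\mu,\qquad Q=I-\Pi,\qquad B=\mu D .
$$

Then $B$ is skew-adjoint, $\Pi B\Pi=0$ and $\Pi B^2\Pi=\frac13D^2\Pi$. The scaled radiative transfer equation reads

$$
\partial_tf^\varepsilon=-\varepsilon^{-2}\mathcal Af^\varepsilon,\qquad \mathcal A=Q+\varepsilon B,\qquad f^\varepsilon(0)=y_0 . \tag{2.1}
$$

The initial value $y_0$ is independent of $\varepsilon$ and belongs to the set $\mathcal M_r$ of functions of rank exactly $r$. We assume $\rho_0:=\Pi y_0\ne0$. The mass $m(f)=\langle f,1\rangle$ is conserved by (2.1) and satisfies $|m(f)|\le\|\Pi f\|\le\|f\|$.

With $\varrho(t)=e^{tD^2/3}\rho_0$, the classical diffusion approximation [2] takes the form

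$$
\|f^\varepsilon(t)-\varrho(t)\|\le C(\varepsilon+e^{-t/\varepsilon^2}),\qquad 0\le t\le T. \tag{2.2}
$$

Indeed, Duhamel's formula gives this bound for $\|Qf^\varepsilon\|$. The function $u=\Pi(I-\varepsilon B)f^\varepsilon$ then satisfies $\partial_tu=\Pi B^2f^\varepsilon=\frac13D^2u+O(\|Qf^\varepsilon\|+\varepsilon)$.

### 2.2. The scheme with general substep solvers

A *solver* is either $R=\exp$, or a real rational function with $R(z)=1+z+O(z^2)$ and $|R(z)|\le1$ for $\operatorname{Re}z\le0$. Backward Euler is $R(z)=1/(1-z)$. Given two solvers, we write

$$
\tau=\Delta t/\varepsilon^2,\qquad \theta=\min\{1,\tau\},\qquad q_L=R_L(-\tau),\qquad q_K=R_K(-\tau).
$$

By the maximum principle, $|q_L|,|q_K|<1$.

**Algorithm 2.1** (one GAP step [4]). The input is $y\in X\otimes H_\mu$ with $\dim X=r$. Let $E$ be the orthogonal projector onto $X$.

1. *L-step.* Compute $\ell=R_L(-\tau E\mathcal AE)y$. Choose an $r$-dimensional space $V$ with $\ell\in H_x\otimes V$, and let $P$ be its orthogonal projector.
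2. *K-step.* Compute $y^+=R_K(-\tau P\mathcal AP)Py$. Choose an $r$-dimensional space $X^+$ with $y^+\in X^+\otimes H_\mu$.

The spaces are unique unless the rank drops, and our results hold for every choice. We denote the iterates by $y_n$ and put $t_n=n\Delta t$. The case $R_L=R_K=\exp$ is the method implemented in [4].

We use two standard facts. The first is von Neumann's inequality [16]: if $A$ is bounded with $\operatorname{Re}\langle Au,u\rangle\ge0$ for all $u$, and $\phi$ is holomorphic near the closed right half-plane, then $\|\phi(A)\|\le\sup_{\operatorname{Re}z\ge0}|\phi(z)|$. In particular, all iterates and intermediate values have norm at most $\|y_0\|$.

The second is subspace perturbation [18]. If $Y$ and $\bar Y$ have rank $r$, the projectors onto their angular ranges differ by at most $\|Y-\bar Y\|$ divided by the $r$th singular value of $\bar Y$. The same holds for the spatial ranges.

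### 2.3. The initial layer

Let $V\subset H_\mu$ be a subspace not orthogonal to $1$, with projector $P$. Define

$$
W=V\cap1^\perp,\qquad 1+g=\frac{P1}{\|P1\|^2},\qquad s=\|P^\perp1\|^2=\frac{\|g\|^2}{1+\|g\|^2},
$$

where $P^\perp=I-P$. Then $g\perp1$, $g\perp W$ and $V=\operatorname{span}(1+g)\oplus W$. If $P_g$ and $P_W$ are the projectors onto these two summands, then

$$
PQP=sP_g+P_W,\qquad u=(\Pi u)(1+g)+P_Wu\quad\text{for }u\in H_x\otimes V. \tag{2.3}
$$

For $a\ne0$, applying $\Pi+aQ$ to $V$ leaves $W$ unchanged and replaces $g$ by $ag$.

For the angular range $V_0$ of $y_0$, we obtain

$$
y_0=\rho_0(1+g_0)+z_0,\qquad z_0\in H_x\otimes W_0,\qquad G:=\|g_0\|^2 .
$$

Thus $G=0$ exactly when $1\in V_0$. For $q_L\ne0$ we set

$$
\gamma(u)=\frac{1+u/q_L}{1+u}\,R_K\!\left(-\frac{\tau u}{1+u}\right),\qquad \Gamma_n=\prod_{k=1}^n\gamma(q_L^{2k}G),\qquad \Gamma_0=1 .
$$

Since $\gamma(u)=1+O(u)$ at fixed $\tau$, the product converges absolutely to (1.1). Algorithm 2.1 depends only on $(\varepsilon,\tau)$, so it also makes sense at $\varepsilon=0$.

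**Lemma 2.1** (Layer iteration). *Let $\varepsilon=0$ and $q_Lq_K\Gamma\ne0$. Then all iterates and intermediate values have rank $r$, and the iterates are*

$$
\bar y_n=\Gamma_n\rho_0(1+q_L^ng_0)+q_K^nz_0 .
$$

*Proof.* The L-step applies $\Pi+q_LQ$ to $\bar y_n$. It preserves the rank and gives $W=W_0$ and $g=q_L^{n+1}g_0$. Hence

$$
P\bar y_n=\Gamma_n\frac{1+q_L^{2n+1}G}{1+q_L^{2n+2}G}\,\rho_0(1+g)+q_K^nz_0 .
$$

By (2.3), the K-step multiplies the two terms by $R_K(-\tau s)$ and $q_K$, which gives $\bar y_{n+1}$. This function is the image of $y_0$ under an injective linear map on $V_0$, so it has rank $r$. ∎

## 3. Error analysis of the GAP scheme

Lemma 2.1 describes finitely many steps, whereas reaching a positive time takes of order $\varepsilon^{-2}$ steps. We now show that these steps do not repair the error. We begin with an expansion that applies to both substeps and is uniform in $\tau$.

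**Lemma 3.1** (Substep expansion). *Let $A=sP_0+P_1+\varepsilon\tilde B$, where $P_0,P_1$ are complementary orthogonal projectors and $0\le s\le s_*<1$. Let $\tilde B$ be skew-adjoint with $\|\tilde B\|\le C$ and $\|P_0\tilde BP_0\|\le C\sqrt s$. For a solver $R$ and $\|u\|\le C$, put $u^+=R(-\tau A)u$, $q=R(-\tau)$ and $\beta=\tau|R'(-\tau)|$. Then $u^+=u+O(\theta)$ and*

$$
\begin{aligned}
P_0u^+&=R(-\tau s)P_0u+O(\theta\varepsilon\|P_1u\|+\tau\varepsilon\sqrt s+\Delta t),\\
P_1u^+&=qP_1u+O(\theta\varepsilon),\\
\Big(P_1+\frac{\varepsilon}{1-s}P_1\tilde BP_0\Big)(u^+-qu)&=O(\varepsilon\beta\|P_1u\|+\theta\varepsilon^2).
\end{aligned}
$$

*Proof.* Let $S(z)=R(-\tau z)$ and $S_a(z)=(S(z)-S(a))/(z-a)$ for $a\ge0$. On the right half-plane we have $|S|\le1$ and $|S'|\le C\tau$, so

$$
|S_a|\le C\tau . \tag{3.1}
$$

Moreover, $|S_1|\le2$ where $|z-1|\ge1$, and hence on the whole half-plane by the maximum principle. Thus $|S_1|\le C\theta$. The same argument gives $|S_{11}|\le C\theta$ for $S_{11}(z)=(S_1(z)-S_1(1))/(z-1)$. By von Neumann's inequality, these bounds hold for the corresponding functions of $A$. In particular, $u^+-u=AS_0(A)u$ is $O(\tau)$, and it is also $O(1)$.

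Let $v=S_1(A)u=O(\theta)$, so that $(A-I)v=u^+-qu$. Since $P_1(A-I)=\varepsilon P_1\tilde B$, we get

$$
P_1(u^+-qu)=\varepsilon P_1\tilde Bv, \tag{3.2}
$$

which is the second estimate. The two components of $v$ satisfy

$$
P_1v=S'(1)P_1u+\varepsilon P_1\tilde BS_{11}(A)u,\qquad (1-s)P_0v=-P_0(u^+-qu)+\varepsilon P_0\tilde Bv .
$$

Inserting them into (3.2) gives the third estimate.

Finally, let $w=S_s(A)u=O(\tau)$, so that $(A-s)w=u^+-S(s)u$. Applying $P_1$ and the second estimate gives

$$
(1-s)P_1w=(q-S(s))P_1u+O(\tau\varepsilon)=O(\theta\|P_1u\|+\tau\varepsilon).
$$

Applying $P_0$ gives $P_0(u^+-S(s)u)=\varepsilon P_0\tilde Bw=O(\tau\varepsilon\sqrt s+\varepsilon\|P_1w\|)$. As $\tau\varepsilon^2=\Delta t$, the first estimate follows. ∎

For one GAP step we introduce

$$
\rho=\Pi y,\qquad J=Qy,\qquad e=J+\varepsilon B\rho,\qquad \tilde\rho=\Pi\ell,\qquad \sigma=\varepsilon\beta\|J\|+\theta\varepsilon^2,
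$$

where $\beta=\tau\max\{|R_L'(-\tau)|,|R_K'(-\tau)|\}$. The quantity $e$ is the defect in Fick's law. A superscript $+$ refers to $y^+$, and a subscript $n$ to $y_n$. If $\tilde\rho\neq0$, then the new angular space $V$ is not orthogonal to $1$. With its $g$, $W$ and $s$, (2.3) yields

$$
P_W^\perp Q\ell=\tilde\rho\,g,\qquad P_W^\perp J^+=\rho^+g . \tag{3.3}
$$

**Lemma 3.2** (One GAP step). *The L-step satisfies*

$$\tilde\rho=\rho+O(\theta\varepsilon\|J\|+\Delta t), \tag{L1}$$

$$Q\ell=q_LJ+O(\theta\varepsilon), \tag{L2}$$

$$Q\ell+\varepsilon EB\tilde\rho=q_LEe+O(\sigma). \tag{L3}$$

*If $\tilde\rho\ne0$ and $\|g\|^2\le G+1$, the projection and the K-step satisfy*

$$\Pi Py=\frac{\rho+\langle Jg\rangle_\mu}{1+\|g\|^2}=\rho+O(\theta\|g\|), \tag{K0}$$

$$\rho^+=R_K(-\tau s)\,\Pi Py+O(\theta\varepsilon\|J\|+\tau\varepsilon\|g\|+\Delta t), \tag{K1}$$

$$P_WJ^+=q_KP_WJ+O(\theta\varepsilon), \tag{K2}$$

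$$P_We^+=q_KP_We+O(\sigma+\theta\varepsilon\|g\|). \tag{K3}$$

*Proof.* For the L-step, apply Lemma 3.1 on $X\otimes H_\mu$ with $P_0=\Pi$, $s=0$ and $\tilde B=EBE$. This also gives $\|P^\perp y\|\le\|y-\ell\|\le C\theta$. The equality in (K0) is a direct computation, and the estimate follows from $\|\Pi P^\perp\|=\sqrt s\le\|g\|$.

For the K-step, apply the lemma on $H_x\otimes V$ with $u=Py$, $P_0=P_g$ and $\tilde B=PBP$. Its hypothesis holds because

$$
\frac{|\langle\mu(1+g)^2\rangle_\mu|}{1+\|g\|^2}\le\frac{2\|g\|+\|g\|^2}{1+\|g\|^2}\le3\sqrt s .
$$

Since $\Pi P_g=\Pi P$, the first two estimates give (K1) and (K2). The third gives (K3), because $P_g/(1-s)=\Pi+O(\|g\|)$ and $y^+-q_Ky=O(\theta)$. ∎

**Theorem 3.3** (Persistent mass error). *Fix $\tau>0$, two solvers and $y_0\in\mathcal M_r$ such that $q_Lq_K\ne0$ and $\Gamma\,m(y_0)\ne0$. Let $\Delta t=\tau\varepsilon^2$ and $0<t_*<T$. Then*

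$$
\lim_{\varepsilon\to0}\ \max_{t_*\le t_n\le T}|m(y_n)-\Gamma\,m(y_0)|=0 .
$$

*Consequently,*

$$
\liminf_{\varepsilon\to0}\ \min_{t_*\le t_n\le T}\|y_n-f^\varepsilon(t_n)\|\ge|\Gamma-1|\,|m(y_0)| .
$$

*Proof.* Put $m_*=\Gamma m(y_0)$ and $\lambda=\max\{|q_L|,|q_K|\}<1$. Consider a step for which $|m(y)|\ge|m_*|/2$ and $j:=\|J\|+\varepsilon$ is small. As $\tau$ is fixed, $\Delta t$ and $\sigma$ are $O(j^2)$. By (L1), (L2) and (3.3), we have $\tilde\rho=\rho+O(j^2)$ and $\|g\|\le Cj$. By (K0) and (K1), $\rho^+=\rho+O(j^2)$. Hence (L3), (K3) and (3.3) become

$$
\begin{aligned}
Q\ell&=q_LJ-(1-q_L)\varepsilon\mu\,ED\rho+O(j^2),\\
P_WJ^+&=q_KP_WJ-(1-q_K)\varepsilon(P_W\mu)D\rho+O(j^2),\\
P_W^\perp J^+&=P_W^\perp Q\ell+O(j^2).
\end{aligned}
$$

Let $v=\langle\rho,J\rangle_x\in H_\mu$. Since $E\rho=\rho$ and $D$ is skew-adjoint, $\rho$ is orthogonal to both $D\rho$ and $ED\rho$. The terms of order $\varepsilon$ therefore drop out of the recursion for $v$, and we obtain

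$$
j^+\le\lambda j+C\varepsilon+Cj^2,\qquad \|v^+\|\le\lambda\|v\|+Cj^2,\qquad \|g\|\le C\|v^+\| . \tag{3.4}
$$

The last bound holds because $P_W^\perp v^+=\|\rho^+\|^2g$.

The spatial mean annihilates the range of $D$. During the K-step it thus evolves under $PQP$ alone, so that

$$
m(y^+)=R_K(-\tau s)\,\frac{m(y)+\langle J,g\rangle}{1+\|g\|^2}=m(y)+O(j\|g\|). \tag{3.5}
$$

By Lemma 2.1 and the continuity of the range projectors on $\mathcal M_r$, we have $y_n\to\bar y_n$ for each fixed $n$. Given a small $\delta>0$, we can therefore fix $N$ such that $j_N\le\delta$ and $|m(y_N)-m_*|\le\delta$ for all small $\varepsilon$. Put $\lambda_1=(1+\lambda)/2$. As long as $j_n\le2\delta$ and $|m(y_n)|\ge|m_*|/2$, (3.4) gives

$$
j_{N+k}\le\delta\lambda_1^k+C\varepsilon,\qquad \|v_{N+k}\|\le C(\delta\lambda_1^k+\varepsilon^2),
$$

with $C$ independent of $\delta$. Summing (3.5) over at most $T/(\tau\varepsilon^2)$ steps, we find

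$$
|m(y_n)-m(y_N)|\le C\sum_k(\delta\lambda_1^k+\varepsilon)(\delta\lambda_1^k+\varepsilon^2)\le C(\delta^2+\varepsilon).
$$

For small $\delta$ and then small $\varepsilon$, the two conditions thus persist up to time $T$. Letting $\varepsilon\to0$ and then $\delta\to0$ proves the first claim. The second follows because (2.1) conserves mass. ∎

## 4. Uniform diffusive limit for radiative transfer

We next identify the whole numerical solution, uniformly in $\tau$. Throughout this section we make two assumptions.

**(a)** *Positive L-stable solver.* We have $R_L=R_K=R$, with $R(-\tau)>0$ for all $\tau>0$ and $R(-\tau)\to0$ as $\tau\to\infty$.

**(b)** *Downhill data.* We have $\big\langle\langle\mu y_0\rangle_\mu,D\rho_0\big\rangle_x<0$.

Assumption (a) holds for the exponential, backward Euler, the two-stage Lobatto IIIC method and the three-stage Radau IIA method. Assumption (b) is an open sign condition that forces $r\ge2$. It does not require $y_0$ to be close to equilibrium.

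Write $q=R(-\tau)\in(0,1)$. For all $\tau>0$,

$$
c\theta\le1-q\le C\theta,\qquad \tau(q+\beta)\le C\theta,\qquad \beta\le C\theta\sqrt q . \tag{4.1}
$$

For bounded $\tau$ this follows from consistency and positivity. For large $\tau$ it is immediate for the exponential, while a rational $R$ has $q\sim c\tau^{-k}$ with $k\ge1$ and $\beta=O(q)$. Since $nq^n\le q/(1-q)$, we also have

$$
t_nq^n\le C\varepsilon^2 . \tag{4.2}
$$

For $0\le u\le G+1$, the function $\phi_n(u)=\gamma(q^{2n+2}u)$ evaluates $R$ only on a bounded interval. By (4.1),

$$
\phi_n(0)=1,\qquad \phi_n\ge c,\qquad |\phi_n'|\le C\theta q^{2n+1}. \tag{4.3}
$$

As $\Gamma_{n+1}=\phi_n(G)\Gamma_n$, there are constants $\Gamma_\pm$, independent of $\tau$, such that

$$
0<\Gamma_-\le\Gamma_n\le\Gamma_+,\qquad |\Gamma_n-\Gamma|\le Cq^{2n+1}. \tag{4.4}
$$

The first lemma follows the layer until the anisotropy is about to reach size $\varepsilon$.

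**Lemma 4.1** (Stability of the layer). *There are $C_1,\Lambda_0\ge1$ such that, whenever $q^n\ge\Lambda_0\varepsilon$,*

$$
\|J_n-q^n(\Gamma_n\rho_0g_0+z_0)\|+\|\rho_n-\Gamma_n\rho_0\|+t_n\le C_1\varepsilon .
$$

*Proof.* The bound on $t_n$ follows from (4.2). We rescale the anisotropic part and set

$$
Y_n=\rho_n+q^{-n}J_n,\qquad \bar Y_n=\Gamma_n\rho_0(1+g_0)+z_0,\qquad a_n=\|Y_n-\bar Y_n\|,\qquad \zeta_n=\theta\varepsilon q^{-n-1}.
$$

By (4.4), all $\bar Y_n$ lie in one compact subset of $\mathcal M_r$ and have angular range $V_0$. Hence there is $\delta_1>0$ with the following property. Any $Y$ of rank at most $r$ with $\|Y-\bar Y_n\|\le\delta_1$ has rank $r$ and $\Pi Y\ne0$. Moreover, the vector $g(Y)$ of its angular range satisfies $\|g(Y)-g_0\|\le C\|Y-\bar Y_n\|$ and $\|g(Y)\|^2\le G+1$.

Let $q^{n+1}\ge\Lambda_0\varepsilon$. Then $\Delta t\le C\theta\varepsilon^2/q\le C\theta\varepsilon$. By (L1) and (L2), the function $\tilde Y=\tilde\rho+q^{-n-1}Q\ell$, which has rank at most $r$, equals $Y_n+O(\zeta_n)$. Suppose for the moment that $a_n+C\zeta_n\le\delta_1$. Then $\|J_n\|\le Cq^n$, and the new angular space has

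$$
g=q^{n+1}\tilde g,\qquad \tilde g=g(\tilde Y)=g_0+O(a_n+\zeta_n).
$$

By (3.3) we have $\langle(Q\ell)g\rangle_\mu=\|g\|^2\tilde\rho$. Together with (L1) and (L2), this gives

$$
\langle J_ng\rangle_\mu=q^{2n+1}\|\tilde g\|^2\rho_n+O(\theta\varepsilon q^n).
$$

Now (K0), (K1) and $\tau q\le C\theta$ yield

$$
\rho_{n+1}=\phi_n(\|\tilde g\|^2)\rho_n+O(\theta\varepsilon q^n+\Delta t). \tag{4.5}
$$

From (K2), (L2) and (3.3) we get $J_{n+1}=Q\ell+(\rho_{n+1}-\tilde\rho)g+O(\theta\varepsilon)$. Therefore

$$
Y_{n+1}=Y_n+\big(\phi_n(\|\tilde g\|^2)-1\big)(\Pi Y_n)(1+\tilde g)+O(\zeta_n).
$$

The sequence $\bar Y_n$ satisfies the same relation with $g_0$ in place of $\tilde g$ and no remainder. By (4.3),

$$
a_{n+1}\le(1+C\theta q^{2n+1})a_n+C\zeta_n,\qquad a_0=0 .
$$

Since $\sum_n\theta q^{2n+1}\le C$, we conclude that $a_n\le C\sum_{k<n}\zeta_k\le C\varepsilon q^{-n}$, with $C$ independent of $\Lambda_0$. For large $\Lambda_0$, this justifies the temporary assumption by induction and proves the bound on $J_n$.

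Inserting the bound on $a_n$ into (4.5) gives $\rho_{n+1}=\phi_n(G)\rho_n+O(\theta\varepsilon q^n+\Delta t)$. Summation gives $\rho_n=\Gamma_n\rho_0+O(\varepsilon+t_n)$. ∎

After the layer we have no control of the small singular values. We use instead a cone around the Fick direction

$$
\xi=-B\rho/\|B\rho\| .
$$

This cone is invariant for every $\tau$, and inside it the defect $e$ contracts.

**Lemma 4.2** (Invariant cone). *Fix $d_*,M>0$ and $0<\kappa\le1/2$. Let $\varepsilon$ and $\Delta t$ be sufficiently small, and suppose that*

$$
\|D\rho\|\ge d_*,\qquad q\|e\|\le M\varepsilon,\qquad \langle J,\xi\rangle>\kappa\|J\| . \tag{4.6}
$$

*Then $y^+$ satisfies the last two conditions in (4.6). Moreover,*

$$
\|e^+\|\le\lambda\|e\|+C\sigma,\qquad \|e^+\|\le C\varepsilon,\qquad \|g\|+\varepsilon\|P^\perp\mu\|\le C\|e^+\|, \tag{4.7}
$$

*where $\lambda=\lambda(q,\kappa)\le\min\{Cq,1-c\theta\}$. The constants may depend on $d_*$, $M$ and $\kappa$.*

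*Proof.* Put $\eta=\sqrt\varepsilon+\Delta t$, so that $\Delta t\le\theta\eta$. We have $q\|J\|\le C\varepsilon$, and (4.1) gives $\beta\|J\|\le C\theta\sqrt{q\|J\|}\le C\theta\sqrt\varepsilon$. Using (L1), (L2), (3.3), (K0) and (K1) in turn, we obtain

$$
\sigma\le C\theta\varepsilon^{3/2},\qquad \tilde\rho=\rho+O(\theta\eta),\qquad \|g\|\le C\varepsilon,\qquad \rho^+=\rho+O(\theta\eta). \tag{4.8}
$$

*Invariance.* Let $b=(1-q)\varepsilon\|B\rho\|$, which is comparable to $\theta\varepsilon$. Set

$$
U=qJ+bE\xi,\qquad U'=bE^\perp P_W\xi,\qquad \alpha=\|E\xi\|,\qquad \alpha'=\|P_W\xi\| .
$$

By (L3), (K3), (3.3) and (4.8),

$$
Q\ell=U+O(b\eta),\qquad J^+=U+U'+O(b\eta).
$$

The functional $\mathcal H(u)=\langle u,\xi\rangle-\kappa\|u\|$ is superadditive and positively homogeneous. Since $EJ=J$ and $\mathcal H(J)>0$, we have $\alpha>\kappa$. It follows that

$$
\mathcal H(U)\ge b\alpha(\alpha-\kappa)\ge0,\qquad \|U\|\ge\langle U,E\xi\rangle/\alpha\ge b\kappa .
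$$

Next, $Q\ell=P_W\ell+\tilde\rho g$. As $\rho\perp D\rho$, we have $\langle\tilde\rho g,\xi\rangle=\langle(\tilde\rho-\rho)g,\xi\rangle=O(b\eta)$. Hence

$$
\kappa\|U\|\le\langle U,\xi\rangle\le\alpha'\|U\|+Cb\eta,
$$

and so $\alpha'\ge\kappa/2$ for small $\eta$.

Because $\xi$ has rank one, $\|U'\|^2=b^2(1-\alpha^2)\alpha'^2$. Also $U'\perp U$ and $\langle U',\xi\rangle=\|U'\|^2/b$. Therefore

$$
\mathcal H(U+U')\ge\mathcal H(U)+\frac{\|U'\|^2}{b}-\frac{\kappa\|U'\|^2}{2\|U\|}\ge b\Big[\alpha(\alpha-\kappa)+\frac{\kappa^2}{8}(1-\alpha^2)\Big]\ge\frac{b\kappa^2}{16}.
$$

In the last step we used that the bracket increases on $[\kappa,1]$. Since $\|J^+\|\le C\varepsilon$ and $\xi^+=\xi+O(\theta\eta)$, we conclude that

$$
\langle J^+,\xi^+\rangle-\kappa\|J^+\|\ge b(\kappa^2/16-C\eta)>0 .
$$

*Contraction.* Put $\nu=P_W^\perp\mu$. By (3.3), (L3) and $E^\perp e=\varepsilon\mu E^\perp D\rho$,

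$$
\begin{aligned}
P_W^\perp e^+&=\rho^+g+\varepsilon(D\rho^+)\nu,\\
qP_W^\perp e+O(\sigma)&=\tilde\rho g+\varepsilon(ED\tilde\rho)\nu+q\varepsilon(E^\perp D\rho)\nu .
\end{aligned}
$$

On each right-hand side the spatial factors are mutually orthogonal. As $\|P^\perp\mu\|\le\|\nu\|$, the first line gives the last estimate in (4.7).

Let $\vartheta^2=q^2+(1-q^2)\kappa^2/2\le1$. We have $\|ED\rho\|=\alpha\|D\rho\|$ with $\alpha>\kappa$, and $1-q^2\ge c\theta$. For small $\eta$, (4.8) thus gives

$$
\begin{aligned}
\|\tilde\rho\|^2&\ge(1-C\theta\eta)\|\rho^+\|^2\ge\vartheta^2\|\rho^+\|^2,\\
\|ED\tilde\rho\|^2+q^2\|E^\perp D\rho\|^2&\ge\big(q^2+(1-q^2)\alpha^2-C\theta\eta\big)\|D\rho^+\|^2\ge\vartheta^2\|D\rho^+\|^2 .
\end{aligned}
$$

Hence $\vartheta\|P_W^\perp e^+\|\le q\|P_W^\perp e\|+C\sigma$. Together with (K3), this yields $\vartheta\|e^+\|\le q\|e\|+C\sigma$.

The number $\lambda=q/\vartheta$ has the stated bounds, since $\vartheta^2\ge\kappa^2/2$ and $1-\lambda^2\ge(1-q^2)\kappa^2/2$. Finally, $\|e^+\|\le Cq\|e\|+C\sigma\le C\varepsilon$, and for small $\varepsilon$

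$$
q\|e^+\|\le(1-c\theta)M\varepsilon+C\theta\varepsilon^{3/2}\le M\varepsilon . \qquad ∎
$$

To follow the density, we use the corrected moment $\mathcal C=\Pi(I-\varepsilon B+\varepsilon^2B^2Q)$. It is the adjoint form of the usual Hilbert expansion.

**Lemma 4.3** (Local error of the density). *Under the hypotheses of Lemma 4.2,*

$$
\big\|\mathcal Cy^+-R(\tfrac{\Delta t}{3}D^2)\,\mathcal Cy\big\|\le C(\|e^+\|+\varepsilon^2)(\tau\varepsilon+\theta\|J\|).
$$

*Proof.* The operator $Z=-\varepsilon^2D^2/3$ is nonnegative and commutes with $P$, $\mathcal A$ and $\mathcal C$. Multiplying out gives $\mathcal C(\mathcal A-Z)=O(\varepsilon^3)$. Applying (3.1) on each eigenspace of $Z$, we find $w=Pw$ with $\|w\|\le C\tau$ and

$$
y^+-R(-\tau Z)Py=P(\mathcal A-Z)w .
$$

Consequently,

$$
\mathcal Cy^+-R(-\tau Z)\mathcal Cy=\mathcal C(\mathcal A-Z)w-\mathcal CP^\perp\mathcal Aw-R(-\tau Z)\mathcal CP^\perp y .
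$$

The first term is $O(\tau\varepsilon^3)$. For the other two, (4.7), (4.8) and (L2) give

$$
\begin{aligned}
\|\mathcal CP^\perp\|&\le\|P^\perp1\|+C\varepsilon\|P^\perp\mu\|+C\varepsilon^2\le C(\|e^+\|+\varepsilon^2),\\
P^\perp\mathcal Aw&=-P^\perp\Pi w+\varepsilon P^\perp Bw=O(\tau\varepsilon),\\
P^\perp y&=P^\perp(\rho-\tilde\rho)+P^\perp(J-Q\ell)=O(\theta\varepsilon+\theta\|J\|). \qquad ∎
\end{aligned}
$$

**Theorem 4.4** (Uniform limit of GAP). *Assume (a) and (b), let $T>0$, and put $\varrho_n=R(\frac{\Delta t}{3}D^2)^n\rho_0$. There are $C,h_0>0$ such that, for all $\varepsilon,\Delta t\in(0,h_0]$ and $0<t_n\le T$,*

$$
\big\|y_n-\Gamma(\Delta t/\varepsilon^2,G)\,\varrho_n\big\|\le C\Big(\varepsilon+\frac{\varepsilon^2}{t_n}\Big).
$$

*Proof.* Since $\rho_0\perp D\rho_0$, assumption (b) gives

$$
\langle\Gamma_n\rho_0g_0+z_0,\xi_0\rangle=\langle y_0,\xi_0\rangle=:c_0>0 .
$$

Let $C_2$ bound $\|\Gamma_n\rho_0g_0+z_0\|$ for all $n$ and $\tau$. We set

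$$
\kappa=\frac{c_0}{2C_2}\le\frac12,\qquad \Lambda=\max\Big\{\Lambda_0,\frac{8C_1}{c_0}\Big\},\qquad d_*=\frac{\Gamma_-}{2}\min_{0\le t\le T}\|D\varrho(t)\|>0 .
$$

For $\varepsilon\le1/\Lambda$, let $N\ge0$ be the last index with $q^N\ge\Lambda\varepsilon$.

For $1\le n\le N$ we have $\varrho_n=\rho_0+O(t_n)$. Lemma 4.1 and (4.4) give $\|y_n-\Gamma\varrho_n\|\le C(q^n+\varepsilon)$, and the claim follows from (4.2). Since $q^{N+1}<\Lambda\varepsilon$, we also have

$$
\mathcal Cy_N=\Gamma\varrho_N+O(\varepsilon). \tag{4.9}
$$

We next verify (4.6) at step $N$, for small $\varepsilon$. The first condition follows from Lemma 4.1. The second holds with a fixed $M$, because $q\|e_N\|\le C(q^{N+1}+\varepsilon)$. For the third, $\xi_N=\xi_0+O(\varepsilon)$ gives

$$
q^{-N}\big(\langle J_N,\xi_N\rangle-\kappa\|J_N\|\big)\ge c_0-\kappa C_2-\frac{2C_1}{\Lambda}-C\varepsilon\ge\frac{c_0}{4}-C\varepsilon>0 .
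$$

Suppose now that (4.6) holds at steps $N,\dots,n-1$, where $t_n\le T$. By (4.7), we have $\|J_k\|\le C\varepsilon$ and hence $\sigma_k\le C\theta\varepsilon^2$ for $N<k\le n$. The first of these steps gives $\|e_{N+1}\|\le C(q+\beta+\varepsilon^2)$. Iterating (4.7), we obtain

$$
\|e_k\|\le C\big(\lambda^{k-N-1}(q+\beta)+\varepsilon^2\big),\qquad N<k\le n .
$$

By (4.1), this implies

$$
\tau\sum_{k=N+1}^n(\|e_k\|+\varepsilon^2)\le C\,\frac{\tau(q+\beta)}{\theta}+CT\le C .
$$

We now sum the errors in Lemma 4.3. At step $N$, the part containing $\theta\|J_N\|$ is $O(\varepsilon)$, because $\|e_{N+1}\|\le C\varepsilon$. At later steps, $\theta\|J_k\|\le C\tau\varepsilon$. The total is therefore $O(\varepsilon)$. Since $R(\frac{\Delta t}3D^2)$ is a contraction, (4.9) gives $\mathcal Cy_n=\Gamma\varrho_n+O(\varepsilon)$, and so

$$
y_n=\Gamma\varrho_n+O(\varepsilon),
$$

with a constant independent of $n$.

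Finally, $\varrho_n=\varrho(t_n)+O(\Delta t)$ gives $\|D\rho_n\|\ge2d_*-C(\varepsilon+\Delta t)\ge d_*$ for small $h_0$. The other two conditions in (4.6) hold at step $n$ by Lemma 4.2. This closes the induction. ∎

If $R$ has order $p$, then $\varrho_n=\varrho(t_n)+O(\Delta t^p)$. Combining Theorem 4.4 with (2.2) gives the error from above and from below.

**Corollary 4.5** (Sharp global error). *Under the assumptions of Theorem 4.4, let $R$ have order $p$ and fix $t_*>0$. For $t_*\le t_n\le T$,*

$$
\|y_n-f^\varepsilon(t_n)\|=\|\Gamma\varrho_n-\varrho(t_n)\|+O(\varepsilon)=|\Gamma-1|\,\|\varrho(t_n)\|+O(\varepsilon+\Delta t^p).
$$

*For $R=\exp$ the term $\Delta t^p$ is absent.*

*Remark 4.6.* By (4.4), $|\Gamma-1|\le Cq$, so $\Gamma\to1$ as $\varepsilon\to0$ at fixed $\Delta t$. Under (a) and (b), and for $\Delta t\le h_0$, we thus recover the limit stated in [4, Theorem 4.2 and Remark 5.1], now with a rate. Section 6.3 shows that some hypothesis such as (b) is needed.

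## 5. Time discretization and the order barrier

### 5.1. General substep solvers

We call GAP *uniformly AP* at $y_0$ if, for all $0<t_*<T$,

$$
\max_{t_*\le t_n\le T}\|y_n-f^\varepsilon(t_n)\|\to0\qquad\text{as }(\varepsilon,\Delta t)\to(0,0),
$$

with no relation imposed between $\varepsilon$ and $\Delta t$.

**Theorem 5.1** (Order barrier). *Let $D\ne0$, $2\le r\le\dim H_x$ and $r<\dim H_\mu$. Let $R_L,R_K$ be any two solvers, and let $0<t_*<T$.*

*(i) If both are backward Euler, then for every downhill $y_0\in\mathcal M_r$ and all sufficiently small $\varepsilon$ and $\Delta t$,*

$$
c\,\Delta t-C\varepsilon\le\|y_n-f^\varepsilon(t_n)\|\le C(\Delta t+\varepsilon),\qquad t_*\le t_n\le T .
$$

*(ii) Otherwise, for all but finitely many $\tau>0$, there is an open dense subset of $\{y_0\in\mathcal M_r:m(y_0)\neq0\}$ on which the choice $\Delta t=\tau\varepsilon^2$ gives*

$$
\liminf_{\varepsilon\to0}\ \min_{t_*\le t_n\le T}\|y_n-f^\varepsilon(t_n)\|>0 .
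$$

*In particular, GAP is uniformly AP at all downhill data if and only if both substeps use backward Euler.*

*Proof.* With $s=u/(1+u)$ we have

$$
\gamma(u)=\big(1+(q_L^{-1}-1)s\big)R_K(-\tau s). \tag{5.1}
$$

For backward Euler in both substeps, $q_L^{-1}-1=\tau$, so $\gamma\equiv1$ and $\Gamma\equiv1$. Corollary 4.5 gives the upper bound in (i). Since $D\rho_0\neq0$, the density $\rho_0$ has a nonzero component in an eigenspace of $-D^2/3$ with eigenvalue $a>0$. There $(1+a\Delta t)^{-n}-e^{-at_n}\ge c\Delta t$ for $t_*\le t_n\le T$, which gives the lower bound.

For (ii), fix $\tau$ with $q_Lq_K\ne0$, which excludes finitely many values. The function $\gamma$ is holomorphic near $[0,\infty)$ and $\gamma(0)=1$. Hence $\Gamma(\tau,\cdot)$ is analytic on $[0,\infty)$, equals $1$ at $G=0$, and satisfies

$$
\Gamma(\tau,G)=\gamma(q_L^2G)\,\Gamma(\tau,q_L^2G). \tag{5.2}
$$

Suppose that $\Gamma(\tau,\cdot)\equiv1$. Then $\gamma\equiv1$, and (5.1) gives

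$$
R_K(-\tau s)=\frac{1}{1+(q_L^{-1}-1)s},\qquad 0\le s<1 .
$$

Differentiating at $s=0$ gives $q_L^{-1}-1=\tau$. Thus $R_K$ is backward Euler and $R_L(-\tau)=1/(1+\tau)$. Unless $R_L$ is also backward Euler, the last equation has only finitely many solutions $\tau>0$.

For every remaining $\tau$, the set of $G$ with $\Gamma(\tau,G)\in\{0,1\}$ is closed and discrete. Off this set, Theorem 3.3 gives the claimed lower bound. The corresponding data form an open set, because $G$ depends continuously on $y_0$.

They also form a dense set. If $G=0$, replacing $y_0$ by $\rho_0(1+g)+z_0$, with a small nonzero $g\perp V_0$, makes $G$ positive. If $G>0$, replacing $y_0$ by $(\Pi+aQ)y_0$, with $a$ close to $1$, changes $G$ to $a^2G$. Neither operation changes the mass.

Finally, choose $\rho\in H_x$ with $m(\rho)\ne0$ and $D\rho\ne0$. The rank-two function $\rho-\mu D\rho$ is downhill, and so are its small perturbations of rank $r$. Hence the open set of downhill data meets the dense set in (ii). ∎

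Backward Euler is exceptional for a simple reason. At $\varepsilon=0$, the L-step solves the full backward Euler equation. Its result lies in the trial space of the K-step, so the Galerkin problem returns it unchanged.

### 5.2. Exact substeps

For the exponential integrator there are no exceptional values of $\tau$ or of $G>0$.

**Theorem 5.2** (Error of exact substeps). *Let $R_L=R_K=\exp$ and $G>0$. Then $\Gamma(\tau,G)>1$ for every $\tau>0$, and*

$$
\Gamma-1\sim\frac{G\,\tau}{4(1+G)}\quad(\tau\to0),\qquad \Gamma-1\sim Ge^{-\tau}\quad(\tau\to\infty). \tag{5.3}
$$

*The largest amplification satisfies*

$$
\sup_{\tau>0}\Gamma(\tau,G)\sim\sqrt{\frac{G}{e\log G}}\qquad(G\to\infty). \tag{5.4}
$$

*For downhill data, all sufficiently small $\varepsilon$ and $\Delta t$, and $0<t_*\le t_n\le T$,*

$$
c\min\{\tau,e^{-\tau}\}-C\varepsilon\le\|y_n-f^\varepsilon(t_n)\|\le C\min\{\tau,e^{-\tau}\}+C\varepsilon . \tag{5.5}
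$$

*Proof.* Let $q=e^{-\tau}$, $\chi(x)=e^x/(1+e^x)$ and $x_n=\log G-2n\tau$. Then

$$
\log\gamma(e^{x_n})=\int_0^\tau\big(\chi(x_n+t)-\chi(x_n)\big)\,dt=\int_0^\tau(\tau-t)\chi'(x_n+t)\,dt>0, \tag{5.6}
$$

so $\Gamma>1$.

As $\tau\to0$, the Riemann sums $2\tau\sum_{n\ge1}\chi'(x_n+t)$ tend to $\chi(\log G)=G/(1+G)$, uniformly in $t\in[0,\tau]$. This gives the first relation in (5.3). As $\tau\to\infty$, we have $\log\gamma(q^{2n}G)=q^{2n-1}G+O(\tau q^{2n})$, which gives the second. By continuity, $\Gamma-1$ is comparable to $\min\{\tau,e^{-\tau}\}$ on $(0,\infty)$, and (5.5) follows from Corollary 4.5.

For the lower bound in (5.4), choose $\tau$ so that $u:=q^2G=1/\log G$. Then $\tau u\to1/2$, and

$$
\Gamma\ge\gamma(u)\ge\frac{\sqrt{Gu}}{1+u}\,e^{-\tau u}=(1+o(1))\sqrt{\frac G{e\log G}} .
$$

For the upper bound, note that $x_{n+1}+t\le x_n$ for $0\le t\le\tau$. The first integrands in (5.6) thus sum to at most $\chi(x_1+t)$. Integrating, we find

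$$
\Gamma(\tau,G)\le\frac{1+qG}{1+q^2G}\le\min\{e^\tau,1+qG\}.
$$

This settles the case $e^\tau\le\sqrt G/\log G$. Otherwise $\tau\ge(\frac12-o(1))\log G$ and $\Gamma(\tau,q^2G)\le1+q^3G=1+o(1)$. With $u=q^2G$ and $s=u/(1+u)$, we also have

$$
\gamma(u)\le1+\sqrt{Gs}\,e^{-\tau s}\le1+\sqrt{G/(2e\tau)} .
$$

The claim now follows from (5.2). ∎

By (5.5), for downhill data with $G>0$, exact substeps converge along a sequence $(\varepsilon,\Delta t)\to(0,0)$ if and only if $\Delta t/\varepsilon^2$ has no accumulation point in $(0,\infty)$. Refining the step from $\Delta t\gg\varepsilon^2\log(1/\varepsilon)$ to $\Delta t=\varepsilon^2$ raises the error from $O(\varepsilon)$ to order one.

*Remark 5.3.* Under (a) and (b), Theorem 4.4 also shows three ways around the barrier. Each gives error $O(\varepsilon+\Delta t^p)$ on $[t_*,T]$ for small $\varepsilon$ and $\Delta t$.

* One may restrict the step size so that $R(-\Delta t/\varepsilon^2)=O(\varepsilon)$.
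* One may restrict the data so that $1\in V_0$. This is much weaker than closeness to equilibrium. It is related to the optional fixing of basis functions in [4, Remark 4.3], which is not part of Algorithm 2.1.
* If $m(y_0)\ne0$, one may modify the scheme by multiplying the output by $m(y_0)/m(y_n)$. Global rescaling is a known device for restoring conservation [17]. Here it also restores accuracy, because the leading error is a scalar multiple of the solution.

## 6. Examples

We take $D=\partial_x$ on $2\pi$-periodic trigonometric polynomials of degree at most $r$, and $\omega=d\mu/2$. The decimal values below are evaluations of the product (1.1), not results of simulations.

### 6.1. Amplification of a beam

Given $G>0$, let $I=[1-2/(G+1),1]$, and let $p_k$ be the monic orthogonal polynomials on $I$. For $r\ge2$ and small $\delta>0$, put

$$
y_0(x,\mu)=\mathbf 1_I(\mu)\Big(2+\cos x+\delta\sum_{k=1}^{r-1}\sin(kx)\,p_k(\mu)\Big). \tag{6.1}
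$$

This function is nonnegative and has rank $r$. Its density is $\rho_0=(2+\cos x)/(G+1)$. It is downhill, since

$$
\langle y_0,\mu\,\partial_x\rho_0\rangle=-\frac{\delta\,\|\mathbf 1_Ip_1\|^2}{2(G+1)}<0 .
$$

The projection of $1$ onto $V_0$ is $\mathbf 1_I$, of squared norm $1/(G+1)$, so $\|g_0\|^2=G$.

With exact substeps and $\Delta t=\tau\varepsilon^2$, GAP therefore converges to $\Gamma(\tau,G)\varrho(t)$. For the half range $I=[0,1]$ and $\tau=1$, we get $\Gamma\approx1.085$. For a beam covering one percent of the directions ($G=99$) and $\tau=3$, we get $\Gamma\approx2.66$. These factors do not depend on the rank. By (5.4), their supremum over $\tau$ is unbounded as the beam narrows.

### 6.2. Negative mass with an L-stable solver

Use the third-order Radau IIA method in both substeps, that is,

$$
R(z)=\frac{1+z/3}{1-2z/3+z^2/6}.
$$

Take $\tau=6$ and the data (6.1) with $G=22$. Then $q_L=q_K=-1/11$. The first factor in (1.1) is $-\frac{11}{13}R(-\frac{12}{13})=-\frac13$, and all later factors are positive. Thus $\Gamma<0$, with $\Gamma\approx-0.32$. By Theorem 3.3, these nonnegative data produce a negative total mass throughout $[t_*,T]$ for all small $\varepsilon$.

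### 6.3. Data on the boundary of the downhill condition

Let $\mathrm P_k$ be the Legendre polynomials, and put

$$
y_0=2+\cos x+\delta\sum_{k=1}^{r-1}\cos((k+1)x)\,\mathrm P_{2k}(\mu),\qquad \delta\ne0 .
$$

Here $G=0$, and the expression in (b) vanishes. All spatial and angular factors are even, so $EBE=0$ and $PBP=0$ at every step. For any solver satisfying (a), Lemma 2.1 then describes the iterates for all $\varepsilon$ and $\Delta t$. It gives $\Pi y_n=2+\cos x$ for every $n$, so no diffusion takes place.

This is the parity stagnation of DLRA described in [1]. It shows that the strict inequality in (b) cannot be relaxed to a weak one, and that [4, Theorem 4.2] requires a nondegeneracy hypothesis on the data. We leave open whether Theorem 4.4 extends to generic data for which the inequality in (b) is reversed. Theorem 3.3 does not use (b) and applies to such data as stated.
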